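# A short proof of noise rejection in batch ARMarkov neural identification

Claude

*Autonomous unpublished manuscript*

Hyland, Collins, Haddad and Hunter (1997) asserted that the bias of a Toeplitz batch ARMarkov network vanishes as its delay $L$ grows, and that its fluctuation vanishes as its batch length $R$ grows. Their theorems concern an averaged, linearized form of the update law. This paper gives a short, complete proof of both assertions for a stable plant with stationary ergodic signals, a uniformly exciting input, and noise that is uncorrelated with the input and has decaying correlations. Under an inverse-moment condition met by binary and zero-mean Gaussian inputs, one telescoping sum also gives noise rejection, in probability, for the update law with no approximation. Examples show that uniform excitation cannot simply be omitted, and that the companion fluctuation claim for unconstrained weights is false in mean square.

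## 1. Introduction

An adaptive identifier trained on noisy measurements makes two kinds of error. Its weights settle around the wrong value, because past outputs are correlated with the present noise. They also keep moving about that value, because each update uses only finitely many samples. The batch ARMarkov network of Hyland *et al.* (1997), cited below as HCHH, has one design parameter for each error. Their main result, Theorems 7 and 8, states that with Toeplitz weights the bias tends to zero as $L\to\infty$ and the fluctuation tends to zero as $R\to\infty$. Their Theorems 5 and 6 make the same claims for unconstrained weights.

HCHH first replace the random gain by a constant, factor the expectation of a product, and discard products of fluctuations. They then observe that the terms driving the resulting recursions become small. The response to these terms is not estimated. In particular, the bias contains the inverse of a matrix whose size grows with $L$, and this inverse is not bounded.

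We know of no later complete proof. Among the closest results, Akers and Bernstein (1996) prove convergence of recursive Toeplitz algorithms under persistent excitation. Van Pelt and Bernstein (1998) prove consistency of least-squares estimates of the Markov parameters for white inputs. Averaged recursions are classical for adaptive filters (Widrow *et al.* 1976), but are inexact for tapped delay lines (Florian and Feuer 1986). Rigorous treatments of dependent data use weak convergence (Kushner and Shwartz 1984) or the stability of random matrix products (Guo *et al.* 1997, Li and Wu 2026), and concern small gains.

The proof given here rests on two observations. First, the number of noisy regressors does not depend on $L$, so the bias is governed by a fixed number of correlations. Second, a batch update contracts the error in a single step, so the fluctuation obeys a scalar inequality. The ergodic theorem is the only probabilistic limit theorem needed. We use no mixing condition, matrix product estimate or small-gain limit.

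Sections 2 and 3 describe the network. Section 4 establishes Theorems 5, 7 and 8 of HCHH for the averaged recursions in which they are stated, and then treats the Toeplitz algorithm itself. Section 5 gives examples that delimit the results. Proofs are collected in the Appendix.

## 2. Network architecture

Throughout, $|\cdot|$ is the Euclidean norm (the Frobenius norm for matrices), and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

Stack the outputs $x_i$ of the neuron arrays, or ganglia, into $x$, and their weighting matrices $\mathcal W^{(i,j)}$ into $\mathcal W$. Let $u_0$ contain the external inputs. Let $e$ equal desired minus actual output on the output ganglia, and zero elsewhere. For a continuously differentiable activation $g$ acting componentwise, the forward and backward paths are

$$
u=\mathcal Wx+u_0,\qquad x=g(u),\qquad x^*=\Gamma(\mathcal W^Tx^*+e),\qquad \Gamma=\operatorname{diag}g'(u). \tag{1}
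$$

The following identity contains both gradient theorems of HCHH. It is recurrent backpropagation (Almeida 1987, Pineda 1987), and is included for completeness.

**Theorem 1:** *At a solution of* (1) *where $I-\Gamma\mathcal W$ is invertible,*

$$
-d\big(\tfrac12|e|^2\big)=x^{*T}(d\mathcal W)\,x. \tag{2}
$$

*Thus the negative gradient for a free block $\mathcal W^{(i,j)}$ is $x_i^*x_j^T$. For the $l$th parameter of a Toeplitz block it is $\sum_n x^*_{i,n}x_{j,n+l-1}$.*

**Proof:** The calculation is in the Appendix.

## 3. Batch ARMarkov predictor network

Let the measured output be $y=y_0+v$, where $v$ is noise and $y_0$ is the stationary response of the plant $a(q)y_0=b(q)\xi$. Here $q$ is the forward shift, $a$ is monic of degree $M\ge1$ with all zeros in the open unit disc, and $\deg b<M$. The plant and $M$ are fixed. We assume the following.

* **(H1)** The process $(\xi(k),v(k))_{k\in\mathbb Z}$ is stationary, ergodic and square integrable, and $\mathbb E[\xi(i)v(j)]=0$ for all $i,j$.
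* **(H2)** The correlation $r(n)=\mathbb E[v(0)v(n)]$ satisfies $r(0)>0$ and $r(n)\to0$.
* **(H3)** For some $\sigma>0$, every finitely supported sequence $f$ satisfies $\|\sum_i f_i\xi(i)\|_2\ge\sigma|f|$.

HCHH invoke ergodicity, independence of input and noise, and decay of correlations in the course of their proofs. They leave the excitation condition unstated. Condition (H3) holds whenever the input has a spectral density bounded away from zero, and §5.1 shows that mere invertibility of the regressor covariance is not enough. No separate controllability or observability assumption is needed.

For $L\ge0$, polynomial division gives

$$
z^{L+M}=s(z)a(z)+\sum_{i=1}^M G_i z^{M-i}.
$$

Increasing $L$ by one multiplies the vector of remainder coefficients by a companion matrix of $a$. Stability therefore gives

$$
G_i\to0\quad\text{as }L\to\infty. \tag{3}
$$

Applying $q^{-L-M}s(q)$ to the plant equation yields the ARMarkov model

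$$
y(k)=\phi(k)^T\theta^*+N(k),\qquad N(k)=v(k)-\sum_{i=1}^M G_i\,v(k-L-i), \tag{4}
$$

where $\theta^*$ lists the coefficients of $sb$ and the $G_i$, and

$$
\phi(k)=\big[\xi(k-1),\dots,\xi(k-L-M),\;y(k-L-1),\dots,y(k-L-M)\big]^T .
$$

Let $\psi(k)$ be defined in the same way, with $M$ replaced by $K=M+R-1$. The network has identity activations and predicts $y(k),\dots,y(k-R+1)$ from $\psi(k)$. Its ideal weights are given by the $R$ corresponding shifts of (4).

Put $\mathbf N(k)=[N(k),\dots,N(k-R+1)]^T$. By Theorem 1, gradient descent with gain $\mu_k$ on unconstrained weights produces the weight error recursion

$$
w(k+1)=w(k)\big[I-\mu_k\psi(k)\psi(k)^T\big]+\mu_k\mathbf N(k)\psi(k)^T. \tag{5}
$$

For Toeplitz weights, write $\langle F\rangle_k=R^{-1}\sum_{j=0}^{R-1}F(k-j)$. Descent on the batch-averaged squared error gives, for $W=\theta-\theta^*$,

$$
W(k+1)=(I-\mu_k\hat R_k)W(k)+\mu_k\hat C_k,\qquad 
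\hat R_k=\langle\phi\phi^T\rangle_k,\quad \hat C_k=\langle\phi N\rangle_k . \tag{6}
$$

Initial weights are deterministic. HCHH give two expressions for the gain, in their (40) and (A 36):

$$
\mu_k=\frac{\alpha}{|\psi(k)|^2}\qquad\text{or}\qquad \mu_k=\frac{\alpha}{\operatorname{tr}\hat R_k},\qquad 0<\alpha\le1. \tag{7}
$$

These differ for Toeplitz weights when $R>1$, and we allow either.

## 4. Noise rejection properties

### 4.1. Unconstrained weighting structures

Let $\Phi=\mathbb E[\psi\psi^T]$ and $C=\mathbb E[\mathbf N\psi^T]$. The averaged form of (5) is

$$
\bar w(k+1)=\bar w(k)(I-\bar\mu\Phi)+\bar\mu C,\qquad 0<\bar\mu\le1/\operatorname{tr}\Phi. \tag{8}
$$

The next result is Theorem 5 of HCHH, together with the uniform bound that its proof requires.

**Theorem 2:** *Assume* (H1)–(H3) *and fix $R$. There is $\lambda>0$, independent of $L$, such that $\Phi\succeq\lambda I$. Every solution of* (8) *converges exponentially to $w_B=C\Phi^{-1}$, and*

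$$
|w_B|\le|C|/\lambda\to0\quad\text{as }L\to\infty .
$$

**Proof:** The argument is given in the Appendix.

### 4.2. Toeplitz weighting structures

The means $\bar R=\mathbb E\hat R_k=\mathbb E[\phi\phi^T]$ and $\bar C=\mathbb E\hat C_k=\mathbb E[\phi N]$ do not depend on $R$. They equal $\Phi$ and $C^T$ for $R=1$. Hence $\bar R\succeq\lambda I$, where from now on $\lambda$ is the constant of Theorem 2 for $R=1$. Define

$$
W_B=\bar R^{-1}\bar C,\qquad \eta=N-\phi^TW_B,\qquad D_k=\hat C_k-\hat R_kW_B=\langle\phi\eta\rangle_k . \tag{9}
$$

Since $\mathbb E[\phi\eta]=0$, the vector $D_k$ is a time average of a centred process.

The mean and fluctuation recursions of HCHH are

$$
\bar W(k+1)=(I-\bar\mu\bar R)\bar W(k)+\bar\mu\bar C, \tag{10}
$$

$$
\tilde W(k+1)=(I-\bar\mu\bar R)\tilde W(k)+\bar\mu\big[(\hat C_k-\bar C)-(\hat R_k-\bar R)\bar W(k)\big], \tag{11}
$$

with deterministic initial values. We allow any constant $0<\bar\mu\le1/\operatorname{tr}\bar R$, possibly depending on $L$ and $R$. This includes both gains in (7) with their denominators replaced by expectations. The main result, Theorems 7 and 8 of HCHH, is as follows.

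**Theorem 3:** *Assume* (H1)–(H3).

(i) *The solution of* (10) *converges exponentially to $W_B$, and $|W_B|\to0$ as $L\to\infty$, uniformly in $R$.*

(ii) *The homogeneous solutions of* (11) *decay exponentially. Let $1\le p<\infty$ and suppose that $\xi$ and $v$ have moments of order $2p$, which is automatic for $p=1$. Then, for each fixed $L$,*

$$
\limsup_{k\to\infty}\|\tilde W(k)\|_p\le\frac{\|D_0\|_p}{\lambda}\to0\quad\text{as }R\to\infty. \tag{12}
$$

**Proof:** The argument is given in the Appendix.

Equations (10) and (11) only approximate (6), as §5.3 shows. The approximations can be avoided altogether.

**Theorem 4:** *Assume* (H1)–(H3) *and fix $L$. Let $W(k)$ obey* (6) *with either gain in* (7), *and suppose that*

$$
\limsup_{R\to\infty}\mathbb E\big[1/\operatorname{tr}\hat R_0\big]<\infty. \tag{13}
$$

*Then, for every $\varepsilon>0$,*

$$
\lim_{R\to\infty}\ \limsup_{k\to\infty}\ \mathbb P\big(|W(k)-W_B|>\varepsilon\big)=0. \tag{14}
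$$

**Proof:** The argument is given in the Appendix.

Condition (13) controls the division in (7). It holds for every $L$ if $|\xi|$ is bounded away from zero, as for a $\pm1$ input. It also holds for a zero-mean Gaussian input satisfying (H3). In that case $R\operatorname{tr}\hat R_0$ stochastically dominates $\sigma^2\chi^2_R$, so the expectation is at most $R/(\sigma^2(R-2))$ for $R>2$.

For such inputs, Theorems 3(i) and 4 show that the actual algorithm attains any prescribed steady-state accuracy with probability arbitrarily close to one. It suffices to choose first $L$ and then $R$ large. We make no claim about the exact mean of (6) at fixed $R$.

## 5. Examples

In all three examples $y(k)=\xi(k-1)+v(k)$, with $\xi$ and $v$ independent and $M=1$. Thus $G_1=0$ and $N=v$.

### 5.1. Coloured noise without uniform excitation

Let $\xi$ be the first difference of standard Gaussian white noise. Let $v$ be zero-mean Gaussian with $r(n)=(1+|n|)^{-1/4}$, which is a covariance by Pólya's convexity criterion. Then (H1) and (H2) hold and $\bar R$ is invertible for every $L$, but (H3) fails.

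Put $n=L+1$ and $W_B=(f_1,\dots,f_n,f_{n+1})^T$. With $f_0=0$, the equation $\bar RW_B=\bar C$ reads

$$
2f_i-f_{i-1}-f_{i+1}=0\quad(1\le i\le n),\qquad 3f_{n+1}-f_n=r(n).
$$

Hence $f_i=if_{n+1}/(n+1)$ and $f_{n+1}\ge r(n)/3$. It follows that $|W_B|^2\ge\sqrt{n+1}/27\to\infty$, although $|\bar C|\to0$.

### 5.2. White noise with unconstrained weights

Theorem 6 of HCHH asserts that the linearized fluctuation of (5) also vanishes as $R\to\infty$. Its proof appeals to time averages, which occur in (6) but not in (5).

Let $\xi$ and $v$ be standard Gaussian white noises, and take $w(0)=0$ and $\bar\mu=\alpha/\operatorname{tr}\Phi$. The first rows of $C$ and $\bar w(k)$ vanish. The first row $z(k)^T$ of the linearized fluctuation therefore obeys

$$
z(k+1)=(I-\bar\mu\Phi)z(k)+\bar\mu\,v(k)\psi(k).
$$

Since $v(k)$ is independent of $(z(k),\psi(k))$, the covariance of $z(k)$ converges to

$$
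\bar\mu^2\sum_{j\ge0}(I-\bar\mu\Phi)^{2j}\Phi=\bar\mu(2I-\bar\mu\Phi)^{-1}\succeq\tfrac12\bar\mu I .
$$

Each entry of $\psi$ has variance at most 2, so $\lim_k\mathbb E|z(k)|^2\ge\alpha/4$ for all $L$ and $R$. Individual entries become small, but their number grows, and the assertion fails in mean-square norm. This is the familiar gradient noise of Widrow *et al.* (1976).

### 5.3. The averaged recursion is not exact

Let $\xi$ and $v$ consist of independent fair signs. Take $L=0$, $R=1$ and $W(0)=(1,0)^T$. Then $\bar R=\operatorname{diag}(1,2)$, while $|\phi|^2$ equals 1 or 5 with equal probability. The first entry of $\mathbb EW(1)$ is $1-3\alpha/5$. Equation (10) with $\bar\mu=\alpha/\operatorname{tr}\bar R$ gives $1-\alpha/3$.

## 6. Conclusion

Under (H1)–(H3), noise rejection in the averaged Toeplitz network follows from a covariance bound that is uniform in $L$ and from a scalar contraction. With (13) added, the contraction argument applies to the actual update law and gives noise rejection in probability. The delay removes the bias of the averaged recursion with or without the Toeplitz constraint, whereas the removal of mean-square fluctuation can fail without it.

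## Appendix

### Proof of Theorem 1

By the implicit function theorem, $x$ is locally a differentiable function of $\mathcal W$, with $dx=\Gamma\,du$. Evaluating $x^{*T}du$ first from the forward path and then from the backward path gives

$$
x^{*T}\mathcal W\,dx+x^{*T}(d\mathcal W)x=x^{*T}du=x^{*T}\mathcal W\,dx+e^Tdx .
$$

Cancel the common term and use $e^Tdx=-d(\tfrac12|e|^2)$. The two gradients follow by varying one entry, or one diagonal, of a block. ∎

### Proof of Theorem 2

Any $K$ consecutive values of $v$ are linearly independent in $L^2$. This fact is standard (Brockwell and Davis 1991, Proposition 5.1.1), and has a brief proof. A linear dependence, shifted in both directions, would put every $v(n)$ in the span of $v(1),\dots,v(K)$. In this finite-dimensional space, $r(n)\to0$ would force $v(n)\to0$, contradicting $r(0)>0$. By stationarity there is therefore $\gamma>0$, independent of $L$, such that

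$$
\Big\|\sum_{i=1}^K h_i\,v(k-L-i)\Big\|_2\ge\gamma|h|\qquad\text{for all }h\in\mathbb R^K .
$$

The quadratic form of $\Phi$ at a vector $(f,h)$ is $S^2$, where

$$
S=\Big\|\sum_{i=1}^{L+K}f_i\,\xi(k-i)+\sum_{i=1}^K h_i\,y(k-L-i)\Big\|_2 .
$$

The noise is orthogonal to $\xi$ and hence to $y_0$, which gives the first inequality below. The second follows from (H3) and the triangle inequality:

$$
\gamma|h|\le S,\qquad \sigma|f|\le S+\sqrt K\,\|y(0)\|_2\,|h|. \tag{A 1}
$$

No constant in (A 1) depends on $L$. Thus $\Phi\succeq\lambda I$ with $\lambda>0$ independent of $L$.

Since $0\preceq I-\bar\mu\Phi\preceq(1-\bar\mu\lambda)I$, the identity

$$
\bar w(k+1)-w_B=(\bar w(k)-w_B)(I-\bar\mu\Phi)
$$

gives exponential convergence. Also $|w_B|\le|C|/\lambda$.

The entries of $C$ belonging to input regressors vanish. There are $RK$ other entries, namely

$$
\mathbb E[N(k-j)\,y(k-L-i)]=r(L+i-j)-\sum_{l=1}^M G_l\,r(i-j-l) \tag{A 2}
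$$

for $0\le j<R$ and $1\le i\le K$. Each tends to zero by (H2) and (3), and their number is fixed. Hence $|C|\to0$. ∎

**Remark:** One may instead prescribe an equation error $N$, the same for all $L$ and satisfying (H1) and (H2) in place of $v$, and let (4) generate $y$. Put $s_L=\sum_i|G_i|$. Once $s_L<1$, equation (4) defines a stationary output noise $v_L$, and

$$
\|v_L(0)-N(0)\|_2\le\frac{s_L}{1-s_L}\|N(0)\|_2\to0 .
$$

The correlations of $v_L$ thus converge to those of $N$ uniformly in the lag. The constants in (A 1) can be chosen uniformly for large $L$, and (A 2) still tends to zero. The results therefore hold for this noise model too, for all large $L$.

### Proof of Theorem 3

Part (i) is the transpose of Theorem 2 with $R=1$. The bound $0\preceq I-\bar\mu\bar R\preceq(1-\bar\mu\lambda)I$ also gives the decay of the homogeneous solutions of (11).

The bracket in (11) equals $D_k-(\hat R_k-\bar R)(\bar W(k)-W_B)$. By stationarity and part (i), as $k\to\infty$,

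$$
\|\tilde W(k+1)\|_p\le(1-\bar\mu\lambda)\|\tilde W(k)\|_p+\bar\mu\|D_0\|_p+o(1). \tag{A 3}
$$

Summing the geometric series gives the inequality in (12). Finally, $D_0$ is the average of $R$ consecutive values of the centred ergodic process $\phi\eta\in L^p$. The $L^p$ ergodic theorem gives $\|D_0\|_p\to0$. ∎

### Proof of Theorem 4

The following lemma replaces the geometric series when the contraction factor is random. Scalar recursions with stationary coefficients, including their continuity in those coefficients, were studied by Brandt (1986). The re-indexing below is the mass-transport principle on $\mathbb Z$ (Lyons and Peres 2016, Chapter 8). The resulting balance is similar in spirit to the steady-state analysis of Yousef and Sayed (1999).

**Lemma:** *Let $(\delta_k,\beta_k)$ be stationary, with $0\le\delta_k\le1$ and $\beta_k\ge0$. Suppose that $X_k\ge0$, that $X_0$ is constant, and that $X_{k+1}\le(1-\delta_k)X_k+\beta_k$. Then*

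$$
\limsup_{k\to\infty}\mathbb E[\delta_kX_k]\le\mathbb E\beta_0 .
$$

**Proof:** For $i<k$ put $\pi_{i,k}=\delta_k\prod_{i<l<k}(1-\delta_l)$. Telescoping gives $\sum_{k>i}\pi_{i,k}\le1$. Iterating the hypothesis gives

$$
\delta_kX_k\le X_0\,\pi_{-1,k}+\sum_{i=0}^{k-1}\beta_i\,\pi_{i,k}.
$$

The expectation of the first term is summable in $k$, so it tends to zero. By stationarity, the sum has expectation $\mathbb E\big[\beta_0\sum_{j=1}^k\pi_{0,j}\big]\le\mathbb E\beta_0$. ∎

Put $t_k=\operatorname{tr}\hat R_k$, which by (13) is almost surely positive for large $R$. Put also $\rho_k=\lambda_{\min}(\hat R_k)/t_k$ and $X_k=|W(k)-W_B|$.

Each entry of $\psi(k)$ occurs between 1 and $\kappa=L+M$ times in $\phi(k),\dots,\phi(k-R+1)$, and at most once in each of these vectors. Hence $t_k\le|\psi(k)|^2\le Rt_k\le\kappa|\psi(k)|^2$. Both gains in (7) therefore satisfy

$$
c\le\mu_kt_k\le\min(1,\kappa c),
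$$

with $c=\alpha/R$ for the first and $c=\alpha$ for the second. In particular, $0\preceq I-\mu_k\hat R_k\preceq(1-c\rho_k)I$. Subtracting $W_B$ in (6) now yields

$$
X_{k+1}\le(1-c\rho_k)X_k+\kappa c\,|D_k|/t_k .
$$

Apply the lemma and cancel $c$:

$$
\limsup_{k\to\infty}\mathbb E[\rho_kX_k]\le\kappa\,\mathbb E\big[|D_0|/t_0\big]. \tag{A 4}
$$

With $\bar\rho=\lambda_{\min}(\bar R)/\operatorname{tr}\bar R>0$, Markov's inequality gives

$$
\limsup_{k\to\infty}\mathbb P(X_k>\varepsilon)\le\mathbb P(\rho_0<\bar\rho/2)+\frac{2\kappa}{\varepsilon\bar\rho}\,\mathbb E\big[|D_0|/t_0\big]. \tag{A 5}
$$

Let $R\to\infty$. By the ergodic theorem, $\hat R_0\to\bar R$ and $D_0\to0$ almost surely. Thus the first term on the right of (A 5) tends to zero, and $|D_0|^2/t_0\to0$ almost surely.

By Cauchy–Schwarz, $|D_0|^2/t_0\le\langle\eta^2\rangle_0$. These majorants converge in $L^1$ and so are uniformly integrable. Hence $\mathbb E[|D_0|^2/t_0]\to0$, and (13) gives

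$$
\big(\mathbb E[|D_0|/t_0]\big)^2\le\mathbb E\big[|D_0|^2/t_0\big]\;\mathbb E[1/t_0]\to0 .
$$

This proves (14). ∎
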